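\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\cL}{\mathcal L}
\newcommand{\E}{\mathbb E}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{IGLU Revisited: A Short Convergence Proof via the Last Refresh Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training a Graph Convolution Network (GCN) with cached gradients saves
computation but biases the updates. The convergence proof for the IGLU method of
Narayanan et al.\ controls this bias by following the error of the cache backwards
through the layers, and then treats large and small bias separately for each of
two batch regimes. This paper gives a short proof in which the error of the cache
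is never estimated. Every update is compared with the gradient at the last
refresh, where the cache is exact. A single inequality then gives both published
rates, $O(T^{-2/3})$ for full batches and $O(T^{-1/2})$ for mini-batches. It also
gives the full-batch rate $O(1/T)$ at a constant step length, and allows
mini-batch staleness of order $T^{1/2}$ in place of $T^{1/4}$.
\end{abstract}

\section{Introduction}
The gradient of a multi-layer GCN at one node depends on a multi-hop
neighborhood, so exact mini-batch gradients are costly. IGLU \citep{iglu} avoids
this cost by computing the derivatives of the loss with respect to the embeddings
once per epoch. It then trains the layers one after another against these cached
values. Its main theorem states that the method reaches an approximate stationary
point despite the stale cache.

The published proof compares each update with the gradient at the \emph{current}
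parameters. This requires an estimate of how far the cache is from its current
value, which is obtained by a backward induction over the layers. The resulting
absolute bound on the bias is turned into a relative one by a case distinction.
Two descent arguments follow, one deterministic and one stochastic, each with its
own balancing of parameters.

\textbf{Our Contributions}: We prove the theorem under the same hypotheses by
comparing each update with the gradient at the \emph{last refresh}. The two share
the cached factor, so they differ only through the Jacobian of one layer. The
proof has no induction over layers, no a priori bound on the size of the updates,
no case distinction and no balancing. Full-batch training is the case of zero
variance. The argument follows the layer-by-layer schedule of the algorithm,
whereas the published descent lemma is stated for an update along an approximation
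of the whole gradient. The complete proof is in
Appendices~\ref{sec:step1}--\ref{sec:step3}.

\section{Related Works}
\textbf{Stale Computations in GCNs}: The algorithm, its hypotheses and the theorem
reproved here are due to \citet{iglu}. PipeGCN \citep{pipegcn} obtains an
$O(T^{-2/3})$ rate for distributed training with stale features and stale feature
gradients.

\textbf{Biased Gradients}: \citet{biased} give a descent lemma for SGD with an
additive bias. It can replace the case distinction of \citet{iglu}, and this is
the shortest route to the theorem that we can assemble from existing results. That
route still needs the backward induction to bound the bias, and an adaptation to
updates of one layer at a time.

\textbf{Epoch-wise Analyses}: Viewing an epoch as one inexact gradient step is a
classical device for incremental methods \citep{bt}. \citet{nguyen} and
\citet{rr} use it for shuffling methods, and bound the drift within an epoch in
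terms of itself; see Lemma~9 of the latter. \citet{scaffold} argue similarly for
rounds of local SGD, where the noise is a martingale. The closest analysis is that
of \citet{cvfl} for vertical federated learning, which compares block updates
using stale embeddings with the gradient at the start of a round. Their method
reuses one mini-batch throughout a round, so their variance term grows with the
length of the round and would not give the mini-batch claim below. In the same
setting, \citet{celu} study updates that multiply a fresh Jacobian by a cached
derivative, assuming a bound on their angle with the true mini-batch gradient.

\textbf{This Proof in Context of Related Work}: Steps 2 and 3 below are a compact
form of this epoch-wise technique, which we do not claim as new. Our observation
is that, for IGLU, it also removes the analysis of the backward pass.

\section{IGLU Seen from the Last Refresh Point}
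\textbf{Problem Statement}: Take a GCN with $K$ layers on a graph with $N$ nodes
and fixed input features $X^0$. We count the linear classifier as layer $m=K+1$.
The parameters are $\theta=(E^1,\dots,E^m)$, and
\[
X^k(\theta)=f_k\big(X^{k-1}(\theta);E^k\big)\in\mathbb R^{N\times d_k},\qquad
f_m(X;W)=XW,\qquad \cL(\theta)=\tfrac1N\,\ell\big(X^m(\theta)\big),
\]
where $\ell\ge0$ is the sum of the node losses. Embeddings and parameters are
treated as vectors with the Euclidean norm, and Jacobians carry the operator norm.
Let $P^k(\theta)$ and $Z^k(\theta)$ be the Jacobians of $f_k$ in its first and
second arguments, evaluated at $(X^{k-1}(\theta);E^k)$. Let
$G(\theta)=\nabla\ell(X^m(\theta))$.

\begin{definition}[\citealp{iglu}]
The \emph{incomplete task gradients} are $\alpha^m=G$ and
$\alpha^k=(P^{k+1})^\top\cdots(P^m)^\top G$ for $k<m$.
\end{definition}

The block $E^k$ affects the loss only through $X^k$. By the chain rule, the
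gradient with respect to this block is
\begin{equation}\label{eq:chain}
\nabla_k\cL(\theta)=\tfrac1N\,Z^k(\theta)^\top\alpha^k(\theta).
\end{equation}
Block vectors are padded with zeros, so that $\nabla\cL=\sum_k\nabla_k\cL$ is an
orthogonal sum.

\textbf{Lazy Updates}: Fix a step length $\eta$ and a staleness count $\tau$. An
epoch of IGLU in the \emph{inverted order} starts at a point $\theta_0=\theta$,
which we call the refresh point, and caches every $\alpha^k(\theta)$. Then, for
$k=1,\dots,m$ in turn, it updates $E^k$ exactly $\tau$ times and recomputes $X^k$.
The input to the layer being trained is therefore always current. So the epoch
consists of $n=m\tau$ updates
\begin{equation}\label{eq:update}
\theta_{t+1}=\theta_t-\eta\,(v_t+\xi_t),\qquad
v_t=\tfrac1N\,Z^{k_t}(\theta_t)^\top\alpha^{k_t}(\theta),\qquad 0\le t<n,
\end{equation}
where $k_t$ is the layer trained at time $t$ and $\xi_t$ is the mini-batch noise.
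With full batches, $\xi_t=0$.

\textbf{Motivation}: The same vector $\alpha^k(\theta)$ appears in
\eqref{eq:chain} and \eqref{eq:update}. If the Jacobians $Z^k$ stayed constant, a
noiseless epoch would be exactly the gradient step
$\theta-\eta\tau\nabla\cL(\theta)$. It suffices to show that they change little
when $\eta\tau$ is small.

\textbf{Theoretical Analysis}: This leads to the following guarantee, which is
made precise and proved in Appendix~\ref{sec:proofs}.

\begin{theorem}[IGLU Convergence (Informal)]
Under the hypotheses of \citet{iglu}, if $\eta\tau$ is below a constant, then $T$
updates produce a refresh point with
$\E\norm{\nabla\cL}^2=O\big(1/(\eta T)+\eta\sigma^2\big)$, where $\sigma^2$ is the
mini-batch variance.
\end{theorem}

The published rates are the cases $\sigma=0$, $\eta\asymp T^{-1/3}$ and
$\sigma>0$, $\eta\asymp T^{-1/2}$.

\section{Discussion and Future Work}
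Staleness enters the guarantee only through the condition on $\eta\tau$. Below
that threshold, IGLU satisfies a bound of the same form as ordinary SGD. In
particular, neither the rate $T^{-2/3}$ nor the staleness $T^{1/4}$ is a limit of
the method. Like the original theorem, this result concerns plain gradient steps
with conditionally unbiased mini-batches. The experiments of \citet{iglu} use Adam
and a fixed collection of mini-batches, and we leave that setting open.

\appendix
\section{Theoretical Proofs}\label{sec:proofs}

\subsection{Statement of Convergence Guarantee}
The following hypotheses are taken from Appendix~C of \citet{iglu}, where they are
imposed for all parameter values. We need them only on a convex set containing the
iterates. Without loss of generality, $B,H\ge1$.
\begin{enumerate}
\item[(A1)] \emph{Smooth objective.} $\nabla\cL$ is $H$-Lipschitz.
\item[(A2)] \emph{Bounded gradients.} Every $\alpha^k$, every $P^k$ with $k\ge2$,
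and every row of $Z^k$ with $k\le K$ has norm at most $B$. For $P^m$ this is the
bound on the classifier weights.
\item[(A3)] \emph{Lipschitz network with Lipschitz gradients.} The maps
$X^1,\dots,X^K$ and $G$ are $H$-Lipschitz in $\theta$. Each $f_k$ is $H$-smooth:
its two Jacobians are $H$-Lipschitz in each argument. For the bilinear map $f_m$
this is automatic.
\item[(A4)] \emph{Mini-batches.} Conditionally on the past, $\xi_t$ has mean zero
and second moment at most $\sigma^2$.
\end{enumerate}
Let $T$ count single-layer updates. They complete $S=\lfloor T/(m\tau)\rfloor$
epochs, with refresh points $\theta^{(0)},\dots,\theta^{(S-1)}$. Counting sweeps
over all layers, or whole epochs, as iterations would only increase $S$ and
improve the bound. Put $\Delta=\cL(\theta^{(0)})-\inf\cL$.

\begin{theorem}[IGLU Convergence (Final)]\label{thm:main}
Assume (A1)--(A4), and let
\[
M=\frac{BH(H+1)}N,\qquad h_0=\min\Big\{\frac1{32H},\ \frac H{m^2M^2}\Big\}.
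\]
If $\eta\tau\le h_0$ and $T\ge m\tau$, then IGLU in the inverted order satisfies
\begin{equation}\label{eq:main}
\frac1S\sum_{s=0}^{S-1}\E\norm{\nabla\cL(\theta^{(s)})}^2
\le\frac{8m\Delta}{\eta T}+32\,mH\sigma^2\eta .
\end{equation}
In particular, as $T\to\infty$, some refresh point within the first $T$ updates
has
\begin{enumerate}
\item $\norm{\nabla\cL}^2=O(T^{-2/3})$ for full batches with
$\eta\asymp T^{-1/3}$ and $\tau=O(1)$. Taking $\eta=h_0/\tau$ instead gives
$O(1/T)$.
\item $\E\norm{\nabla\cL}^2=O(T^{-1/2})$ for mini-batches with
$\eta\asymp T^{-1/2}$ and $\tau=O(T^{1/4})$. The same holds for every
$\tau\le h_0/\eta$.
\end{enumerate}
\end{theorem}

The first sentences of items 1 and 2 are the theorem of \citet{iglu}. The proof
has three steps.
\begin{enumerate}
\item \textbf{Step 1}: Bound the error of an update by the drift from the refresh
point.
\item \textbf{Step 2}: Bound the drift by the gradient at that point and the
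noise.
\item \textbf{Step 3}: Apply smoothness once to the whole epoch, and sum over
epochs.
\end{enumerate}
Fix an epoch and condition on everything before it, so that its refresh point
$\theta$ is deterministic. Write $h=\eta\tau$ and $g=\norm{\nabla\cL(\theta)}$,
and note that $\eta n=hm$.

\subsection{Step 1: Comparing an Update with the Gradient at the Refresh Point}
\label{sec:step1}
Let $b_t=v_t-\nabla_{k}\cL(\theta)$, where $k=k_t$. Between $\theta$ and
$\theta_t$, the two arguments of $f_k$ move by at most $H\norm{\theta_t-\theta}$
and $\norm{\theta_t-\theta}$. Hence $Z^k$ moves by at most
$H(H+1)\norm{\theta_t-\theta}$. By \eqref{eq:chain} and \eqref{eq:update},
\begin{equation}\label{eq:bias}
\norm{b_t}
=\tfrac1N\big\lVert\big(Z^k(\theta_t)-Z^k(\theta)\big)^\top\alpha^k(\theta)\big\rVert
\le M\norm{\theta_t-\theta}.
\end{equation}
This is the only use of (A2) and (A3).

\subsection{Step 2: Bounding the Drift within an Epoch}
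Let $D=\max_{0\le t\le n}(\E\norm{\theta_t-\theta}^2)^{1/2}$. Summing the updates
gives
\begin{equation}\label{eq:sum}
\theta_t-\theta=-\eta\sum_{j<t}\nabla_{k_j}\cL(\theta)
-\eta\sum_{j<t}b_j-\eta\sum_{j<t}\xi_j .
\end{equation}
By \eqref{eq:bias} and (A4), each $\theta_t$ in turn is square integrable, so
$D<\infty$. The first sum contains each of the orthogonal blocks of
$\nabla\cL(\theta)$ at most $\tau$ times, so its norm is at most $\tau g$. The
second has root mean square at most $nMD$, by \eqref{eq:bias}. The third has root
mean square at most $\sigma\sqrt n$, because martingale differences are
uncorrelated. The triangle inequality in $L^2$ yields
\[
D\le hg+hmMD+\eta\sigma\sqrt n .
\]
Since $h\le h_0$, we have $(hmM)^2\le hH\le1/32$, so $hmM\le1/2$. Therefore
\begin{equation}\label{eq:drift}
D^2\le4\big(hg+\eta\sigma\sqrt n\big)^2\le8h\,\big(hg^2+m\sigma^2\eta\big).
\end{equation}

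\subsection{Step 3: Convergence Guarantee (Full-batch and Mini-batch)}
\label{sec:step3}
At $t=n$, the first sum in \eqref{eq:sum} equals $\tau\nabla\cL(\theta)$ and the
third has mean zero. Thus
\begin{align*}
\E\cL(\theta_n)-\cL(\theta)
&\le\E\ip{\nabla\cL(\theta)}{\theta_n-\theta}+\tfrac H2D^2
&&\text{by (A1)}\\
&\le-hg^2+hg\cdot mMD+\tfrac H2D^2
&&\text{by \eqref{eq:sum} and \eqref{eq:bias}}\\
&\le-\tfrac h2g^2+HD^2
&&\text{by $ab\le\tfrac12(a^2+b^2)$ and $hm^2M^2\le H$}\\
&\le-\tfrac h4g^2+8h\,mH\sigma^2\eta
&&\text{by \eqref{eq:drift} and $8Hh\le\tfrac14$.}
\end{align*}
The point $\theta_n$ is the next refresh point. Taking total expectations and
summing over the $S$ epochs gives
\[
\frac h4\sum_{s=0}^{S-1}\E\norm{\nabla\cL(\theta^{(s)})}^2
\le\Delta+8hS\,mH\sigma^2\eta .
\]
Divide by $hS/4$ and use $hS\ge\eta T/(2m)$ to obtain \eqref{eq:main}. Every
choice of $\eta$ and $\tau$ in items 1 and 2 satisfies $\eta\tau\le h_0$ and
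$T\ge m\tau$ for large $T$. Both items now follow by substitution, with $\sigma=0$
in item~1, since the smallest term is at most the average. \qed

\subsection{Extensions: Backprop Order and Weaker Layer Smoothness}
The proof of Theorem~\ref{thm:main} is complete. We add two variations, which
change only the constant $M$.

First, \citet{iglu} also assert convergence, without writing out a proof, for the
\emph{backprop order}. This variant caches $G$ and the embeddings at $\theta$ and
trains the layers in the order $k=m,\dots,1$. After training layer $k$, it
propagates the incomplete gradient through that layer using the new $E^k$. (Their
printed loop stops at $k=2$; we include $k=1$ so that the first layer is trained.)
Second, although they take the layer maps to be $H$-smooth, their calculation uses
this only for the Jacobian in the first argument. The following argument covers
both orders using only that part of the smoothness of $f_1,\dots,f_K$.

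It suffices to prove $\norm{b_t}\le Mr$, where $r=\norm{\theta_t-\theta}$. Let
$k=k_t$. For $k=m$, Step~1 applies unchanged. For $k\le K$, both orders use
\[
v_t=\tfrac1N Z^k(\theta_t)^\top a,\qquad
a=P^{k+1}(y_{k+1})^\top\cdots P^m(y_m)^\top G(\theta).
\]
In the inverted order, $y_j=\theta$. In the backprop order, $y_j$ is the iterate
at which layer $j$ finished training. Indeed, while a layer is processed, the
layers below it have not yet moved, so its cached input is current. In both cases
every block of $y_j$ agrees with that of $\theta$ or of $\theta_t$, so
$\norm{y_j-\theta_t}\le r$.

The product $a$ has at most $m$ factors, each bounded by $B$ and
$H(H+1)$-Lipschitz in the parameters. Replacing them one at a time by their values
at $\theta_t$ gives $\norm{a-\alpha^k(\theta_t)}\le mB^{m-1}H(H+1)\,r$. By (A2),
$\norm{Z^k}\le B\sqrt{Nd}$ with $d=\max_{k\le K}d_k$. Using \eqref{eq:chain} at
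$\theta_t$ and (A1), we get
\[
\norm{b_t}\le\norm{v_t-\nabla_k\cL(\theta_t)}+Hr
\le\Big(mB^mH(H+1)\sqrt{d/N}+H\Big)\,r .
\]
The bracket exceeds the constant of Step~1. With $M$ equal to this bracket,
Steps 2 and 3 prove Theorem~\ref{thm:main} for both orders.

\end{document}
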